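# Batch-Mode Active Learning via Relaxation and Rounding: The Approximation Threshold of Error Bound Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-mode active learning by error bound minimization selects, in each round, the $b$ examples that minimize a regularized prediction variance on a validation set. Gu, Zhang and Han asked for an algorithm that solves this problem with a provable guarantee. In this paper, we determine the best guarantee in terms of $L$, the largest leverage of a pool example before the batch is chosen. We give a deterministic polynomial-time algorithm with approximation ratio $1+L$, in every dimension and for every batch size. We prove that, for every fixed rational $L>0$, any smaller constant ratio is NP-hard. The same constant governs the number of labels: $\lceil(1+L)b\rceil$ labels match the best batch of size $b$, and no smaller constant multiple can be guaranteed in polynomial time unless P = NP. Both hardness results hold even when all examples have unit norm and the validation set is the pool itself. We also show that any fractional design can be rounded without loss and without repeating examples, using its effective dimension (rounded up) plus one additional labels.

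## 1 INTRODUCTION

When labels are expensive and are collected in batches, the learner has to decide which examples are most useful together. A well-established approach is to derive a label-free measure of prediction error and to minimize it over the batch. Transductive experimental design [26] does this for ridge regression, and Fisher information methods [27, 7] do it for logistic regression. Gu, Zhang and Han [14] arrived at a criterion of this kind from a finite sample argument. Each round of their method solves

$$\min_{|\mathcal B|=b}\ \mathrm{tr}\Big(\mathbf V^\top\big(\lambda\mathbf I+\mathbf X_{\mathcal B}\mathbf X_{\mathcal B}^\top\big)^{-1}\mathbf V\Big), \tag{1}$$

where the pool $\mathbf X$ and the validation set $\mathbf V$ are reweighted by the current classifier. They used a local method and left a provable algorithm as an open problem.

Existing guarantees for Eq. (1) are mainly of two kinds. Analyses of the greedy rule [4, 6, 15, 18] hold for any batch size, but they deteriorate as the leverage $L=\max_i\|\mathbf x_i\|_2^2/\lambda$ grows. Rounding methods [19, 9, 16] are nearly optimal, but only when the batch is much larger than the dimension or the effective dimension. Batches in active learning are often far smaller than either. This raises the question of whether the dependence on $L$ is a defect of the greedy rule or a property of the problem.

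We show that it is a property of the problem, and we find the exact constant. Call an algorithm an $(\alpha,\beta)$-approximation if it uses at most $\beta b$ labels and its objective is at most $\alpha$ times that of the best batch of size $b$. For fixed rational $L>0$ and constants $\alpha\ge1$ and $\beta>0$, the boundary of polynomial time is

$$\alpha\beta=1+L.$$

On and above this curve we give a deterministic algorithm, with $\beta b$ rounded up to an integer (Theorem 3). Below it there is no polynomial-time algorithm unless P = NP (Theorem 4). The hardness holds for a single validation point. It also holds in the setting used in the experiments of [14], where the examples have unit norm and the pool serves as the validation set. Thus, for the logistic criterion of [14], the optimal approximation ratio is exactly $1+1/(4\lambda)$.

Our algorithm has a second guarantee, which is useful when $L$ is large. A fractional design of total weight $b$ and effective dimension $\nu$ can be replaced by $b+\lceil\nu\rceil+1$ distinct examples with no increase in the objective (Theorem 2). In dimension $d<b$ this gives the ratio $b/(b-d)$, which is within one label of the integrality gap of the convex relaxation.

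We take Eq. (1) as the definition of the task. It is the exact Bayes risk in Gaussian linear regression and a surrogate in logistic regression. We neither use nor prove a bound on the logistic prediction error itself.

The paper proceeds as follows. Section 2 proves two rounding theorems, and Section 3 turns them into a selection algorithm. Section 4 reviews earlier work. Section 5 proves the matching hardness result, and Section 6 concludes.

## 2 FINITE SAMPLE ANALYSIS OF BATCH SELECTION

In this section, we state the selection problem in a slightly more general form. We then bound the error incurred when a fractional design is replaced by an actual batch.

### 2.1 NOTATION

Vectors and matrices are written in bold, and $[n]=\{1,\dots,n\}$. The indicator vector of $\mathcal B\subseteq[n]$ is $\mathbf 1_{\mathcal B}$. We write $\preceq$ for the positive semidefinite order and $\mathrm{adj}(\mathbf M)$ for the adjugate matrix. For $\mathbf M\succ0$, we put $\|\mathbf Y\|_{\mathbf M^{-1}}^2=\mathrm{tr}(\mathbf Y^\top\mathbf M^{-1}\mathbf Y)$. The coefficient of $t^k$ in a polynomial $g$ is $[t^k]g$. All inputs are rational, and running time is measured in terms of their bit length.

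### 2.2 THE SELECTION PROBLEM

We are given a pool $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, a validation matrix $\mathbf V\in\mathbb R^{d\times m}$ and a matrix $\mathbf A\succ0$. In Eq. (1) we have $\mathbf A=\lambda\mathbf I$. In general, $\mathbf A$ may also contain the examples labeled in earlier rounds. For a design $\mathbf z\in[0,1]^n$, define

$$\mathbf M(\mathbf z)=\mathbf A+\sum_{i=1}^n z_i\mathbf x_i\mathbf x_i^\top,\qquad f(\mathbf z)=\mathrm{tr}\big(\mathbf V^\top\mathbf M(\mathbf z)^{-1}\mathbf V\big).$$

We abbreviate $\mathbf M_{\mathcal B}=\mathbf M(\mathbf 1_{\mathcal B})$ and $f(\mathcal B)=f(\mathbf 1_{\mathcal B})$, and let $\mathrm{OPT}_b=\min_{|\mathcal B|=b}f(\mathcal B)$. Each example can be selected at most once. Put

$$\ell_i=\mathbf x_i^\top\mathbf A^{-1}\mathbf x_i,\qquad L=\max_i\ell_i,\qquad \gamma=\frac1{1+L}.$$

The function $f$ is convex, and it is nonincreasing in each coordinate. For $0<\theta\le1$, the inequality $\mathbf M(\theta\mathbf z)\succeq\theta\mathbf M(\mathbf z)$ and convexity give, respectively,

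$$f(\theta\mathbf z)\le f(\mathbf z)/\theta,\qquad f(\mathbf 0)-f(\theta\mathbf z)\ge\theta\big(f(\mathbf 0)-f(\mathbf z)\big). \tag{2}$$

We also use two standard variational formulas. For $\mathbf M\succ0$ and weights $w_j>0$, the ridge regression identity is

$$\mathrm{tr}\Big(\mathbf V^\top\Big(\mathbf M+\sum_jw_j\mathbf x_j\mathbf x_j^\top\Big)^{-1}\mathbf V\Big)=\min_{\mathbf c_j\in\mathbb R^m}\Big\|\mathbf V-\sum_j\mathbf x_j\mathbf c_j^\top\Big\|_{\mathbf M^{-1}}^2+\sum_j\frac{\|\mathbf c_j\|_2^2}{w_j}. \tag{3}$$

By the Cauchy–Schwarz inequality, we also have

$$\mathbf v^\top\mathbf M^{-1}\mathbf v=\max_{\mathbf u\ne\mathbf 0}\frac{(\mathbf v^\top\mathbf u)^2}{\mathbf u^\top\mathbf M\mathbf u}. \tag{4}$$

### 2.3 ERROR BOUNDS FOR ROUNDED DESIGNS

The first theorem says that rounding costs no more than discounting each fractional example by its leverage.

**Theorem 1.** *Let $k\le n$ be an integer, and let $\mathbf q\in[0,1]^n$ satisfy $\sum_iq_i\le k$. Put $w_i=1$ if $q_i=1$, and $w_i=q_i/(1+\ell_i)$ otherwise. Then a batch $\mathcal B$ with $|\mathcal B|=k$ and $f(\mathcal B)\le f(\mathbf w)$ can be found in deterministic polynomial time.*

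*Proof.* Raising entries of $\mathbf q$ only raises $\mathbf w$, so we may assume that $\sum_iq_i=k$. Put the examples with $q_i=1$ into $\mathcal B$, and reset their entries of $\mathbf q$ to zero. From now on we maintain three properties: all $q_i<1$, the vector $\mathbf q$ vanishes on $\mathcal B$, and $r:=\sum_iq_i=k-|\mathcal B|$. Consider the potential

$$\Phi(\mathcal B,\mathbf q)=\mathrm{tr}\Big(\mathbf V^\top\Big(\mathbf M_{\mathcal B}+\sum_j\frac{q_j}{1+\ell_j}\mathbf x_j\mathbf x_j^\top\Big)^{-1}\mathbf V\Big). \tag{5}$$

It starts at $f(\mathbf w)$, and it equals $f(\mathcal B)$ when $r=0$.

Suppose that $r\ge1$. All indices below range over the support of $\mathbf q$. Selecting example $i$ replaces $\mathbf q$ by $\mathbf q^{(i)}$, where

$$q^{(i)}_i=0,\qquad q^{(i)}_j=\frac{r-1}{r-q_i}\,q_j\quad(j\ne i). \tag{6}$$

This preserves the three properties. It suffices to show that some $i$ satisfies $\Phi(\mathcal B\cup\{i\},\mathbf q^{(i)})\le\Phi(\mathcal B,\mathbf q)$.

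Let $\tau_i=r(1-q_i)/(r-q_i)\in(0,1]$, and draw an index $I$ with probabilities proportional to $q_i/\tau_i$. For any family $Y_j$ in a vector space, write $\bar Y=r^{-1}\sum_jq_jY_j$. Direct substitution gives

$$Y_i+\sum_jq_j^{(i)}Y_j=\sum_jq_jY_j+\tau_i(Y_i-\bar Y),\qquad \mathbb E\big[\tau_I(Y_I-\bar Y)\big]=0. \tag{7}$$

Apply Eq. (3) with $\mathbf M=\mathbf M_{\mathcal B}$, and write $\|\cdot\|$ for $\|\cdot\|_{\mathbf M^{-1}}$. Denote the minimizer by $\mathbf c_j=q_j\mathbf a_j$, and set $\mathbf Z_j=\mathbf x_j\mathbf a_j^\top$. Then

$$\Phi(\mathcal B,\mathbf q)=\Big\|\mathbf V-\sum_jq_j\mathbf Z_j\Big\|^2+\sum_jq_j(1+\ell_j)\|\mathbf a_j\|_2^2 .$$

After selecting $i$, we use Eq. (3) with the same $\mathbf M$ and with the coefficients $\mathbf c_i=\mathbf a_i$ and $\mathbf c_j=q_j^{(i)}\mathbf a_j$ for $j\ne i$. This gives

$$\Phi(\mathcal B\cup\{i\},\mathbf q^{(i)})\le\Big\|\mathbf V-\mathbf Z_i-\sum_jq_j^{(i)}\mathbf Z_j\Big\|^2+\|\mathbf a_i\|_2^2+\sum_jq_j^{(i)}(1+\ell_j)\|\mathbf a_j\|_2^2 .$$

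Take expectations, and apply Eq. (7) to the families $\mathbf Z_j$ and $(1+\ell_j)\|\mathbf a_j\|_2^2$. We obtain

$$\mathbb E\,\Phi(\mathcal B\cup\{I\},\mathbf q^{(I)})\le\Phi(\mathcal B,\mathbf q)+\mathbb E\big[\tau_I^2\|\mathbf Z_I-\bar{\mathbf Z}\|^2\big]-\mathbb E\big[\ell_I\|\mathbf a_I\|_2^2\big].$$

The matrix $\bar{\mathbf Z}$ is the mean of the $\mathbf Z_i$ under weights proportional to $\Pr(I=i)\tau_i$. Since $\tau_i\le1$ and $\mathbf M\succeq\mathbf A$,

$$\mathbb E\big[\tau_I^2\|\mathbf Z_I-\bar{\mathbf Z}\|^2\big]\le\mathbb E\big[\tau_I\|\mathbf Z_I-\bar{\mathbf Z}\|^2\big]\le\mathbb E\big[\tau_I\|\mathbf Z_I\|^2\big]\le\mathbb E\big[\ell_I\|\mathbf a_I\|_2^2\big].$$

Hence the index that minimizes the new potential does not increase it. On the unselected examples, $\mathbf q$ is always its initial value rescaled to have sum $r$, so bit lengths remain polynomial. □

**Remark 1:** Eq. (6) and the law of $I$ are Brewer's scheme for sampling without replacement [5]. The variance calculation follows Maurey's sparsification argument [21]. Combining them keeps the batch size exact without changing the constant.

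The second theorem replaces the leverage by the effective dimension of the design,

$$\nu(\mathbf z)=\min\Big\{d-1,\ \sum_iz_i\,\mathbf x_i^\top\mathbf M(\mathbf z)^{-1}\mathbf x_i\Big\}.$$

It also allows a singular $\mathbf A$, in which case we set $f=\infty$ on singular designs.

**Theorem 2.** *Let $\mathbf A\succeq0$, and let $\mathbf z\in[0,1]^n$ satisfy $\mathbf M(\mathbf z)\succ0$. Let $k\le n$ be an integer with*

$$\sum_iz_i+\nu(\mathbf z)\le k-1 .$$

*Then a batch $\mathcal B$ with $|\mathcal B|=k$ and $f(\mathcal B)\le f(\mathbf z)$ can be found in deterministic polynomial time.*

*Proof.* If $\mathbf z$ has at most $k$ nonzero entries, any batch containing its support will do. Assume otherwise. Let $p_{\mathbf z}(S)=\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i)$, and define

$$\mathcal D=\sum_{|S|=k}p_{\mathbf z}(S)\det\mathbf M_S,\qquad \mathcal N=\sum_{|S|=k}p_{\mathbf z}(S)\,\mathrm{tr}\big(\mathbf V^\top\mathrm{adj}(\mathbf M_S)\mathbf V\big).$$

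We first prove that $\mathcal D>0$ and $\mathcal N\le f(\mathbf z)\mathcal D$. A linear change of coordinates multiplies $\mathcal N$ and $\mathcal D$ by the same positive factor. So we may assume that $\mathbf M(\mathbf z)=\mathbf I$, and then $f(\mathbf z)=\|\mathbf V\|_F^2$.

Both $\det\mathbf M(\cdot)$ and the entries of $\mathrm{adj}\,\mathbf M(\cdot)$ are affine in each weight. For any such function $h$, any $t>0$ and $s=t-1$, we have

$$\sum_St^{|S|}p_{\mathbf z}(S)h(\mathbf 1_S)=\prod_i(1+sz_i)\cdot h\Big(\Big(\frac{tz_i}{1+sz_i}\Big)_{i\in[n]}\Big). \tag{8}$$

Let $\mathbf Z=\mathrm{diag}(\mathbf z)$, and let $\mathbf U$ have columns $\sqrt{z_i(1-z_i)}\,\mathbf x_i$. Note that $tz_i/(1+sz_i)=z_i+sz_i(1-z_i)/(1+sz_i)$. By Eq. (8) and Sylvester's determinant identity,

$$g(t):=\sum_St^{|S|}p_{\mathbf z}(S)\det\mathbf M_S=\det(\mathbf I+s\mathbf Z)\det\big(\mathbf I+s\mathbf U(\mathbf I+s\mathbf Z)^{-1}\mathbf U^\top\big)=\det(\mathbf I+s\mathbf K),$$

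where $\mathbf K=\mathbf Z+\mathbf U^\top\mathbf U$. Since $\sum_iz_i\mathbf x_i\mathbf x_i^\top\preceq\mathbf I$, we have $\mathbf U^\top\mathbf U\preceq\mathbf I-\mathbf Z$. Hence $0\preceq\mathbf K\preceq\mathbf I$.

Fix a unit vector $\mathbf v$, and let the columns of $\mathbf Q$ be an orthonormal basis of $\mathbf v^\perp$. Then $\mathbf v^\top\mathrm{adj}(\mathbf M)\mathbf v=\det(\mathbf Q^\top\mathbf M\mathbf Q)$. The same calculation for the vectors $\mathbf Q^\top\mathbf x_i$ gives

$$g_{\mathbf v}(t):=\sum_St^{|S|}p_{\mathbf z}(S)\,\mathbf v^\top\mathrm{adj}(\mathbf M_S)\mathbf v=\det(\mathbf I+s\mathbf K_{\mathbf v}),$$

where $\mathbf K_{\mathbf v}=\mathbf Z+\mathbf U^\top\mathbf Q\mathbf Q^\top\mathbf U=\mathbf K-\mathbf a\mathbf a^\top$ and $\mathbf a=\mathbf U^\top\mathbf v$. Moreover,

$$\mathrm{tr}\,\mathbf K_{\mathbf v}\le\sum_iz_i+\sum_iz_i\|\mathbf Q^\top\mathbf x_i\|_2^2\le\sum_iz_i+\nu(\mathbf z)\le k-1 .$$

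Let $\mathbf K_{\mathbf v}$ have eigenvalues $\kappa_j\in[0,1]$ and orthonormal eigenvectors $\mathbf e_j$. The formula for a rank-one update of a determinant yields

$$g(t)-g_{\mathbf v}(t)=(t-1)\sum_j(\mathbf a^\top\mathbf e_j)^2R_j(t),\qquad R_j(t)=\prod_{l\ne j}(1-\kappa_l+\kappa_lt).$$

Each $R_j$ is the generating function of a sum of independent Bernoulli variables with mean at most $k-1$. By Darroch's theorem [8], such a sum is unimodal, and every mode differs from the mean by less than one. Therefore $[t^{k-1}]R_j\ge[t^k]R_j$, and so $[t^k]g_{\mathbf v}\le[t^k]g=\mathcal D$. Summing over the columns of $\mathbf V$ gives $\mathcal N\le\|\mathbf V\|_F^2\mathcal D$.

The polynomial $g$ also generates a sum of independent Bernoulli variables, whose support is an interval of integers. Its mean is $\mathrm{tr}\,\mathbf K_{\mathbf v}+\|\mathbf a\|_2^2\le k$. The support of $\mathbf z$ contributes a positive term of degree greater than $k$. Hence $\mathcal D>0$.

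It remains to find the batch. Return to the original coordinates. As functions of the probabilities $z_i$, both $\mathcal N$ and $\mathcal D$ are nonnegative and affine in each coordinate. Thus each fractional $z_i$ in turn can be set to $0$ or $1$ so that $\mathcal D$ stays positive and $\mathcal N/\mathcal D$ does not increase. At the end we have $\mathbf z=\mathbf 1_{\mathcal B}$. Positivity of $\mathcal D$ forces $|\mathcal B|=k$ and $\mathbf M_{\mathcal B}\succ0$, and the ratio equals $f(\mathcal B)$. Each value of $\mathcal N$ and $\mathcal D$ is computed exactly by evaluating Eq. (8) at $t=1,\dots,n+1$ and interpolating. □

**Remark 2:** Determinantal measures of this type are used in [19, 9]. Those analyses control the batch size by a concentration inequality, which leaves an additional error term. The new step here is the direct comparison of $[t^k]g_{\mathbf v}$ with $[t^k]g$.

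## 3 ACTIVE LEARNING BASED ON RELAXATION AND ROUNDING

We now combine the two theorems into one selection rule. It returns $k$ examples and competes with the best batch of size $b$. The usual case is $k=b$.

### 3.1 THE CRITERION

We start from the convex relaxation

$$\min\Big\{f(\mathbf z):\ \mathbf z\in[0,1]^n,\ \sum_iz_i\le b\Big\}. \tag{9}$$

Its value is at most $\mathrm{OPT}_b$. The ellipsoid method [13] finds a feasible rational $\mathbf z^*$ with $f(\mathbf z^*)\le\mathrm{OPT}_b+\eta$, in time polynomial in the input length and $\log(1/\eta)$. We write $\nu_*=\lceil\nu(\mathbf z^*)\rceil$, so that $\nu_*\le d-1$.

### 3.2 OPTIMIZATION

---

**Algorithm 1** Batch Selection by Relaxation and Rounding

**Input:** $\mathbf A$, $\mathbf X$, $\mathbf V$, reference size $b$, batch size $k$.

1. Compute $\mathbf z^*$ from Eq. (9).
2. Set $q_i=\min\{1,kz_i^*/b\}$, and raise entries within $[0,1]$ until they sum to $k$. Move the examples with $q_i=1$ into $\mathcal B$, and reset their entries to zero.
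3. While $|\mathcal B|<k$, choose the $i$ with $q_i>0$ that minimizes $\Phi(\mathcal B\cup\{i\},\mathbf q^{(i)})$, using Eqs. (5) and (6). Add $i$ to $\mathcal B$, and replace $\mathbf q$ by $\mathbf q^{(i)}$.
4. If $k>\nu_*+1$, put $\theta=\min\{1,(k-1-\nu_*)/b\}$ and round $\theta\mathbf z^*$ by Theorem 2. Replace $\mathcal B$ by the result if its objective is smaller.

**Output:** $\mathcal B$.

---

**Theorem 3.** *Let $\mathbf A\succ0$ and $1\le b,k\le n$. For a suitable $\eta$ of polynomial bit length, Algorithm 1 runs in deterministic polynomial time and returns $k$ distinct examples such that:*

*(i) $f(\mathcal B)\le\max\{1,(1+L)b/k\}\cdot\mathrm{OPT}_b$;*

*(ii) if $k>\nu_*+1$, then $f(\mathcal B)\le\max\{1,b/(k-1-\nu_*)\}\cdot\mathrm{OPT}_b$;*

*(iii) if $k=b$, then the variance reduction satisfies $f(\emptyset)-f(\mathcal B)\ge\big(f(\emptyset)-\mathrm{OPT}_b\big)/(1+L)$.*

*Proof.* In Step 2, the weights of Theorem 1 satisfy $w_i\ge\min\{1,\gamma k/b\}z_i^*$. Theorem 1 and Eq. (2) then give (i) and (iii), with $\mathrm{OPT}_b+\eta$ in place of $\mathrm{OPT}_b$.

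The sum in the definition of $\nu(\mathbf z)$ equals $d-\mathrm{tr}(\mathbf M(\mathbf z)^{-1}\mathbf A)$, so $\nu(\theta\mathbf z^*)\le\nu_*$. Hence Theorem 2 applies in Step 4, and it gives (ii) with the same replacement.

Finally, in each of (i)–(iii), the difference between the two sides is a rational number. Its bit length is bounded by a polynomial in the input length, independently of $\eta$. It therefore cannot have the wrong sign once $\eta=2^{-\mathrm{poly}}$ is small enough. □

**Remark 3:** For $k=b>d$, part (ii) gives the ratio $b/(b-d)$. One more label gives $b/(b-d+1)$, which is the known integrality gap for $b$ labels [19]. To see this gap, take $\mathbf A=0$ and $\mathbf V=\mathbf I$, and let the pool consist of $T\mathbf e_1,\dots,T\mathbf e_{d-1}$ and $b$ copies of $\mathbf e_d$. Every batch of size $b$ has objective at least $1/(b-d+1)$. The value of Eq. (9) is at most $1/b+o(1)$ as $T\to\infty$.

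**Remark 4:** The ratio $1+L$ also holds when the pool is partitioned into groups with prescribed quotas. Solve Eq. (9) under the quotas, and apply Theorem 1 to one group at a time. The current weights of the other groups are absorbed into $\mathbf M$, since the proof only needs $\mathbf M\succeq\mathbf A$.

### 3.3 TIME COMPLEXITY

Suppose that $\mathbf z^*$ and $\mathbf V\mathbf V^\top$ have been computed. Each candidate in Step 3 requires one $d\times d$ inverse, so this step takes $O(knd^3)$ arithmetic operations. Step 4 performs $O(n)$ interpolations of $O(n)$ evaluations each, for a total of $O(n^3d^2+n^2d^3)$ operations. Guarantees (i) and (iii) do not need Step 4.

## 4 RELATED WORK

In this section, we relate our results to three bodies of work.

The first concerns greedy selection. Bian et al. [4], Chamon and Ribeiro [6] and Harshaw et al. [15] analyze Bayesian design through approximate submodularity or supermodularity. For $\mathbf V=\mathbf I$ and $\mathbf A=\lambda\mathbf I$, this approach gives the fraction $1-e^{-\gamma}$ of the optimal variance reduction. Theorem 3(iii) gives the larger fraction $\gamma$, which tends to one as $L\to0$. Closest to our question, Mussmann [18] bounds the risk ratio of the greedy rule by a quantity linear in $L$, and shows that this is tight for that rule up to a constant factor. We obtain the exact constant, and our lower bound applies to all polynomial-time algorithms.

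The second concerns the rounding of Eq. (9). Nikolov, Singh and Tantipongpipat [19] obtain the ratio $b/(b-d+1)$ when examples may be repeated. Without repetitions, they obtain $1+\epsilon$ for $b=\Omega(d/\epsilon+\epsilon^{-2}\log(1/\epsilon))$, and Lau and Zhou [16] reduce this requirement to $\Omega(d/\epsilon)$. Regularized versions are due to Dereziński, Liang and Mahoney [9] and to Tantipongpipat [24]. The measure in [9] already has the right expected size and expected inverse, and it implies a version of Theorem 3(i) in expectation. Theorem 2 holds for an exact batch size, without repetitions, and with coefficient one on the effective dimension.

The third concerns sparse regression and hardness. By Eq. (3), problem (1) with one validation point is sparse ridge regression. Relaxation and rounding for that problem are studied in [20, 25], and Yi and Li [25] prove that its exact solution is NP-hard even at fixed rank. Strong inapproximability is known without regularization, both for sparse regression [12] and for A-optimal design under partition constraints [3]. Algorithms that trade sparsity against a condition number appear in [23, 2]. Lin, Mirrokni and Woodruff [17] derive a nearly linear lower bound in the restricted condition number from a small-set expansion hypothesis. Our parameter is different: $1+L$ compares the largest coordinatewise curvature with the ridge penalty. For this parameter we obtain the exact constant, assuming only P ≠ NP.

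Our reduction uses two familiar devices. Vectors that cancel on consistent labels go back to Arora et al. [1], and adding trivial constraints to create expansion is used by Dinur [10].

## 5 HARDNESS OF APPROXIMATION

In this section, we show that the constant $1+L$ cannot be improved. The hard examples all carry the same small signal together with a large nuisance component. If the nuisance components in a batch cancel, each label keeps its full value. If they do not interact, each label keeps only a fraction $1/(1+L)$ of it. We prove that these two cases are hard to tell apart.

### 5.1 SETUP

A *game* consists of the following data.

- A $D$-regular bipartite multigraph with sides $U$ and $U'$, each of size $N$.
- A label set for each vertex.
- For each edge $e=(u,u')$, two maps $\pi_{e,u}$ and $\pi_{e,u'}$ from the label sets of its endpoints to a common finite set.

A labeling satisfies $e$ if the two images agree. The *value* of the game is the largest fraction of edges that one labeling satisfies. The game is *$\theta$-expanding* if its biadjacency matrix, divided by $D$, has second singular value at most $\theta$.

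We use two published results. The first is that, for some $\eta_0>0$, it is NP-hard to distinguish satisfiable 3SAT-5 formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses [11]. In such formulas, each clause has three distinct variables and each variable occurs in five clauses.

The second is the parallel repetition theorem [22]. If a two-prover game has bounded answer sets and value at most $1-\eta_1$, then its $p$-fold repetition has value at most $\rho^p$. Here $\rho<1$ depends only on $\eta_1$ and the bound on the answer sets.

**Lemma 1.** *For all fixed $\theta,\omega>0$, it is NP-hard to distinguish $\theta$-expanding games of value $1$ from those of value at most $\omega$. We may assume that $D$ is a perfect square and that $N$ exceeds any given constant.*

*Proof.* We may take $\theta=1/h$ for an integer $h$. Given a 3SAT-5 formula, let $U$ contain three copies of each clause and $U'$ five copies of each variable. The two sides have the same size $N_0$, which can be made large by taking disjoint copies of the formula.

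Join every copy of a clause to every copy of each of its variables, and call these pairs *real*. The real graph is 15-regular. The labels of a clause are its seven satisfying assignments, and the labels of a variable are its two values. A real pair checks that the two labels agree on the variable.

A satisfiable formula gives value $1$. In the other case, every labeling violates at least an $\eta_0/3$ fraction of the real pairs. To see this, keep one uniformly random copy of each clause and each variable, and note that every violated clause fails one of its three checks.

Now take $N_0$ parallel edges for each real pair, and add $15(h-1)$ edges for every pair in $U\times U'$. An edge carries the check above if its pair is real, and constant equal maps otherwise. The normalized biadjacency matrix is $\theta$ times that of the real graph plus $1-\theta$ times that of the complete graph. Hence the game is $\theta$-expanding, and its value is either $1$ or at most $1-\theta\eta_0/3$.

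Finally, take the $p$-fold repetition for a large even constant $p$. Tensor powers preserve $\theta$-expansion, and the degree becomes a perfect square. The parallel repetition theorem gives the required gap. □

**Lemma 2.** *Fix $C\ge1$ and $\delta>0$. Given rational unit vectors $\mathbf n_1,\dots,\mathbf n_{n'}$ and an integer $b$, it is NP-hard to distinguish the following cases.*

*YES: some $b$ of the vectors sum to zero.*

*NO: for every $S\subseteq[n']$ with $|S|\le Cb$, there is a vector $\mathbf y$ with*

$$\|\mathbf y\|_2^2\le|S|,\qquad\sum_{i\in S}(1-\mathbf n_i^\top\mathbf y)^2\le\delta b .$$

*We may assume that $b$ exceeds any given constant.*

*Proof.* Take a game from Lemma 1, with $\theta$ and $\omega$ to be chosen, and set $b=2N$. Introduce a coordinate $(e,g)$ for each edge $e$ and each possible image $g$. For each vertex $u$ and each of its labels $a$, define

$$\mathbf n_{u,a}=\pm D^{-1/2}\sum_{e\ni u}\mathbf e_{(e,\pi_{e,u}(a))},$$

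with sign $+$ on $U$ and sign $-$ on $U'$. These are rational unit vectors. A labeling that satisfies all edges selects $b$ of them with sum zero.

Now suppose that the value is at most $\omega$, and fix $S$ with $|S|\le2CN$. Let $s_u$ be the number of labels of $u$ that belong to $S$. For $e=(u,u')$, let $p_{e,g}$ and $p'_{e,g}$ count the selected labels of $u$ and of $u'$ that map to $g$. We define $\mathbf y$ by a majority vote in each coordinate:

$$y_{e,g}=\begin{cases}D^{-1/2},&p_{e,g}\ge p'_{e,g}\text{ and }p_{e,g}>0,\\-D^{-1/2},&p'_{e,g}>p_{e,g},\\0,&\text{otherwise.}\end{cases}$$

Then $\|\mathbf y\|_2^2\le D^{-1}\sum_{e,g}(p_{e,g}+p'_{e,g})=|S|$.

For $i\in S$, let $\phi_i$ be the fraction of the $D$ coordinates of $\mathbf n_i$ in which its sign loses the vote. Then $\mathbf n_i^\top\mathbf y=1-2\phi_i$. Put $Y_e=\sum_g\min\{p_{e,g},p'_{e,g}\}$, which counts the losing votes on $e$. For a uniformly random edge $e$,

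$$\sum_{i\in S}(1-\mathbf n_i^\top\mathbf y)^2\le4\sum_{i\in S}\phi_i=\frac4D\sum_eY_e=2b\,\mathbb E\,Y_e. \tag{10}$$

Since $Y_e\le\min\{s_u,s_{u'}\}$, every positive integer $t$ satisfies

$$Y_e\le t\,\mathbf 1[Y_e>0]+\sum_{j>t}\mathbf 1[s_u\ge j,\ s_{u'}\ge j].$$

We bound the sum by expansion. Let $\mu_j$ and $\mu_j'$ be the fractions of vertices in $U$ and $U'$ with at least $j$ selected labels. Then $\sum_{j\ge1}(\mu_j+\mu_j')\le2C$, and $\mu_j+\mu_j'\le2C/j$. The expander mixing inequality gives

$$\sum_{j>t}\Pr(s_u\ge j,\ s_{u'}\ge j)\le\sum_{j>t}\Big(\mu_j\mu_j'+\theta\sqrt{\mu_j\mu_j'}\Big)\le\Big(\frac Ct+\theta\Big)\sum_{j>t}\frac{\mu_j+\mu_j'}2\le\frac{C^2}t+C\theta .$$

We bound the first term by the value of the game. For a positive integer $T$, at most a $2C/T$ fraction of the edges have an endpoint with more than $T$ selected labels. Give every vertex a uniformly random one of its selected labels, or an arbitrary label if it has none. Each remaining edge with $Y_e>0$ is then satisfied with probability at least $T^{-2}$. Hence $\Pr(Y_e>0)\le2C/T+T^2\omega$. Altogether,

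$$\mathbb E\,Y_e\le C\theta+\frac{C^2}t+\frac{2Ct}T+tT^2\omega .$$

Choose $\theta$, $t$, $T$ and $\omega$ in this order so that each term is at most $\delta/8$. Eq. (10) completes the proof. □

### 5.2 RESULTS

**Theorem 4.** *Fix a rational $\lambda>0$. Consider instances in which $\mathbf A=\lambda\mathbf I$ and all pool examples have unit norm, so that $L=1/\lambda$. Let $\alpha,\beta>0$ be constants with $\alpha\beta<1+L$. Unless P = NP, no polynomial-time algorithm always returns a batch with*

$$|\mathcal B|\le\beta b\qquad\text{and}\qquad f(\mathcal B)\le\alpha\,\mathrm{OPT}_b .$$

*This holds in each of the following special cases:*

*(a) the validation set is a single unit vector;*

*(b) the validation set is the pool, that is, $\mathbf V=\mathbf X$.*

*In case (a), it is also NP-hard to obtain a constant fraction $\rho>1/(1+L)$ of the optimal variance reduction with $b$ labels.*

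*Proof.* Here $\gamma=\lambda/(1+\lambda)$ and $\alpha\beta\gamma<1$. Choose $\zeta\in(0,1)$ so small that

$$\alpha(1+2\zeta)<\frac{(1-\zeta)^2}{\gamma\beta+2\zeta}. \tag{11}$$

Put $C=\max\{1,2\beta/\zeta\}$, and choose $\delta\le1$ with $3\sqrt{C\delta}\le\zeta/2$. Choose positive rationals $s$ and $c$ with $s^2+c^2=1$ and $Cs^2\le\zeta/2$. The pairs $(2j,\,j^2-1)/(j^2+1)$ provide such numbers with $s$ arbitrarily small. Take an instance of Lemma 2 with $b$ so large that

$$\lambda+s^2\beta\le\zeta s^2b. \tag{12}$$

*Case (a).* Let $\mathbf x_i=(s,\,c\,\mathbf n_i)$ and $\mathbf v=(1,\mathbf 0)$. In the YES case, let $S$ index $b$ vectors with sum zero. Then $\mathbf M_S\mathbf v=(\lambda+bs^2)\mathbf v$, so

$$\mathrm{OPT}_b\le\frac1{\lambda+bs^2}\le\frac1{bs^2}. \tag{13}$$

In the NO case, fix $S$ with $|S|\le Cb$, and take $\mathbf y$ from Lemma 2. Set $\mathbf u=\big(1,\,-(s/c)(1-\gamma)\mathbf y\big)$. We have $\lambda(1-\gamma)=\gamma$ and $c^{-2}\le1+2s^2$, which give

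$$\lambda\|\mathbf u\|_2^2\le\lambda+s^2\big(\gamma(1-\gamma)|S|+Cs^2b\big).$$

Also, $\mathbf x_i^\top\mathbf u=s\big(\gamma+(1-\gamma)(1-\mathbf n_i^\top\mathbf y)\big)$. By the triangle inequality,

$$\sum_{i\in S}(\mathbf x_i^\top\mathbf u)^2\le s^2\big(\gamma\sqrt{|S|}+\sqrt{\delta b}\big)^2\le s^2\big(\gamma^2|S|+3\sqrt{C\delta}\,b\big).$$

Adding the two bounds, we obtain

$$\mathbf u^\top\mathbf M_S\mathbf u\le\lambda+s^2(\gamma|S|+\zeta b). \tag{14}$$

By Eqs. (4), (12) and (14), every batch of size at most $\beta b$ has objective at least $1/\big(bs^2(\gamma\beta+2\zeta)\big)$. By Eq. (11), this exceeds $\alpha/(bs^2)$. Comparing the objective of the returned batch with $\alpha/(bs^2)$ therefore decides the instance.

*Variance reduction.* Take $\beta=1$, and choose $\zeta$ instead so that $(\gamma+\zeta)(1+\zeta)<\rho$. After $b$ is known, choose $s$ so that $bs^2\le\zeta\lambda$ also holds. The first inequality of Eq. (13) and Eq. (14) remain valid, since neither uses Eq. (12). We have $f(\emptyset)=1/\lambda$. In the YES case, the optimal reduction is at least $bs^2/(\lambda^2(1+\zeta))$. In the NO case, every reduction is at most $bs^2(\gamma+\zeta)/\lambda^2$. The ratio of these two bounds is less than $\rho$.

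*Case (b).* Return to the constants of case (a). Take $J$ copies of its pool in mutually orthogonal subspaces, and let $\mathbf e_j$ be the first basis vector of copy $j$. Add one further orthogonal direction $\mathbf e_0$. Choose positive rationals $s_1$ and $c_1$ with $s_1^2+c_1^2=1$ and $s_1^2\le\gamma s^2$. For each $j\in[J]$, add to the pool $R$ copies of the unit vector

$$\mathbf v_j=c_1\mathbf e_0+s_1\mathbf e_j .$$

Put $\Delta=s_1^2/(bs^2)$, $J=\lceil1/(\zeta\Delta)\rceil$ and $R=\lceil n'/(\lambda\zeta\Delta)\rceil$. The instance has polynomial size. Let $\mathbf V=\mathbf X$, and let the reference batch size be $J(b+1)$. Define

$$G(\mathcal B)=\frac1J\sum_{j=1}^J\mathbf v_j^\top\mathbf M_{\mathcal B}^{-1}\mathbf v_j .$$

Each of the other $Jn'$ validation points contributes at most $1/\lambda$ to $f$. Therefore

$$G(\mathcal B)\le\frac{f(\mathcal B)}{RJ}\le G(\mathcal B)+\zeta\Delta .$$

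In the YES case, select the $b$ cancelling examples in every copy, together with one copy of every $\mathbf v_j$. Write $\|\cdot\|$ for the norm given by $\mathbf M_{\mathcal B}^{-1}$, and use bars for averages over $j\in[J]$. As in Eq. (13), we have $\|\mathbf e_j\|^2\le1/(bs^2)$. Since $\mathbf M_{\mathcal B}\succeq J\bar{\mathbf v}\bar{\mathbf v}^\top$, we also have $\|\bar{\mathbf v}\|^2\le1/J$. Thus

$$G(\mathcal B)=\|\bar{\mathbf v}\|^2+\frac{s_1^2}J\sum_j\|\mathbf e_j-\bar{\mathbf e}\|^2\le\frac1J+\Delta .$$

The optimum is therefore at most $(1+2\zeta)RJ\Delta$.

In the NO case, let $|\mathcal B|\le\beta J(b+1)$. Let $t_j$ count the selected examples that belong to copy $j$ or equal $\mathbf v_j$. Call $j$ *light* if $t_j\le Cb$. At least $(1-\zeta)J$ indices are light.

For a light $j$, take the vector $\mathbf u$ of Eq. (14) for the examples selected from copy $j$, and extend it by zeros. It is orthogonal to all other copies and to $\mathbf v_{j'}$ for $j'\ne j$, and $\mathbf v_j^\top\mathbf u=s_1$. Each selected copy of $\mathbf v_j$ adds $s_1^2\le\gamma s^2$ to the quadratic form. Hence Eq. (4) gives

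$$\mathbf v_j^\top\mathbf M_{\mathcal B}^{-1}\mathbf v_j\ge\frac{s_1^2}{\lambda+s^2(\gamma t_j+\zeta b)} .$$

By Eq. (12), these denominators sum to at most $Js^2b(\gamma\beta+2\zeta)$ over the light indices. The Cauchy–Schwarz inequality then yields

$$G(\mathcal B)\ge\frac{(1-\zeta)^2\Delta}{\gamma\beta+2\zeta}.$$

By Eq. (11), we have $f(\mathcal B)>\alpha(1+2\zeta)RJ\Delta$. Again the returned batch decides the instance. □

### 5.3 DISCUSSIONS

**Logistic regression.** In [14], each example of norm at most one is multiplied by $\sqrt{\sigma(1-\sigma)}$, where $\sigma$ is its current estimated class probability. This factor is at most $1/2$, so $L\le1/(4\lambda)$. When the current classifier is zero, the factor equals $1/2$ for all examples. The criterion is then Eq. (1) for the unweighted examples, with $4\lambda$ in place of $\lambda$. Theorems 3 and 4 thus show that, unless P = NP, the best polynomial-time ratio for that criterion is exactly $1+1/(4\lambda)$ for each fixed rational $\lambda$.

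**Sparse ridge regression.** For one validation point, Eq. (3) gives

$$\lambda f(\mathcal B)=\min_{\mathbf c}\|\mathbf v-\mathbf X_{\mathcal B}\mathbf c\|_2^2+\lambda\|\mathbf c\|_2^2 .$$

With unit-norm columns, the threshold between objective and sparsity is therefore also $\alpha\beta=1+1/\lambda$, for $\alpha\ge1$.

**Adaptive learners.** Consider linear regression with prior $\mathcal N(\mathbf 0,\mathbf A^{-1})$ and independent standard Gaussian noise. The posterior covariance is $\mathbf M_{\mathcal B}^{-1}$, however adaptively $\mathcal B$ was chosen. So any learner that labels each example at most once has Bayes risk at least $\mathbb Ef(\mathcal B)$ on the validation set.

Suppose that a polynomial-time learner uses at most $\beta b$ labels and has risk at most $\alpha\,\mathrm{OPT}_b$. We can run it on labels simulated to polynomial precision. By Markov's inequality, for any constant $\alpha'>\alpha$, it returns a batch with $f(\mathcal B)\le\alpha'\mathrm{OPT}_b$ with constant probability. If $\alpha\beta<1+L$, the reductions above then give NP = RP. In this model, even fully sequential learners are subject to the same threshold.

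## 6 CONCLUSIONS AND FUTURE WORK

We have determined the approximability of the batch selection problem behind error bound minimization, as a function of the initial leverage. A convex relaxation followed by deterministic rounding achieves $1+L$, measured either in error or in labels. For fixed $L$, any smaller constant is NP-hard. A second rounding theorem pays only for the effective dimension of the design.

Several questions remain. Our reduction treats $L$ as a constant, and it does not cover leverages that grow polynomially with the pool size. We do not know whether $k-1$ can be replaced by $k$ in Theorem 2. It would also be interesting to find the corresponding threshold for the true prediction error of logistic regression, where the information in a label depends on the unknown classifier.
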